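# A CURSE-OF-DIMENSIONALITY-FREE METHOD FOR GAMES AND ISAACS PDES BUILT FROM FINITELY MANY QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** McEneaney's max-plus method solves a Hamilton-Jacobi-Bellman equation at a cost cubic in the space dimension $n$, provided the Hamiltonian is a maximum of finitely many linear/quadratic control Hamiltonians. It relies on max-plus linearity and on Riccati equations. Here we show that neither is needed to avoid the curse-of-dimensionality. We consider games with a fixed number of moves, each chosen in the unit ball of $\mathbb R^n$ by a maximizer, by a minimizer, or at random from a given distribution. The payoff is any Lipschitz function of a fixed number of quadratic forms of bounded norm, and no convexity is assumed. We prove that, up to an error $\varepsilon$ in the value, each move may be confined to a subspace whose dimension is independent of $n$. A randomized algorithm finds these subspaces with $O(\log n)$ matrix-vector products, and this order is optimal. It follows that finite-horizon Isaacs equations whose Hamiltonian, initial data and obstacles are built from a fixed number of such forms can be solved at a point with $O(\log n)$ products. For this we assume a constant, possibly zero, diffusion matrix of bounded trace, and dimension-free regularity bounds on the data and on the gradient of the solution. The constants are very large. The reduced dimension is doubly exponential in the number of moves and in $1/\varepsilon$, and we show that a double exponential is necessary for subspaces which serve all payoffs at once.

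**Key words.** curse-of-dimensionality, dynamic programming, Isaacs equations, stochastic games, variational inequalities, Krylov subspaces, model reduction, max-plus methods.

**AMS subject classifications.** 49L20, 49L25, 49N70, 65Y20, 90C20, 47A12

## 1. Introduction.

Dynamic programming turns an optimal control problem into a Hamilton-Jacobi-Bellman partial differential equation (PDE), and a zero-sum differential game into an Isaacs PDE. A grid for either one has a number of points exponential in the space dimension $n$.

McEneaney [21] found a class of nonlinear problems where this growth can be avoided. Suppose the Hamiltonian is the maximum of $M$ linear/quadratic control Hamiltonians. Then the semigroup is max-plus linear, and each constituent semigroup carries quadratic forms to quadratic forms. The solution is obtained to accuracy $\varepsilon$ in $C(M,\varepsilon)n^3$ operations. As in [21], we call a method curse-of-dimensionality-free if its cost is a fixed polynomial in $n$ times a factor independent of $n$. That factor was estimated by McEneaney and Kluberg [23] and by Qu [24], who obtains $M^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ under an additional hypothesis. Its reduction by pruning is studied in [11].

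The last section of [21] asks how far the phenomenon extends. May the constituents be games? Can variational inequalities be treated? Which other nonlinearities are admissible?

There are partial answers. Idempotent expansions exist for games [22] and for stochastic control [1], [16]. They propagate collections of simple functions, and need each optimization in the recursion to be explicit or finite. Darbon and Osher [8] treat state-independent Hamiltonians under a convexity assumption. The state-dependent extension in [6] leads to a nonconvex optimization in $\mathbb R^n$. Multilevel Picard methods [15] are polynomial in both $n$ and $1/\varepsilon$, but use a nondegenerate diffusion. Sampled tree search [17] is indifferent to the state space, but needs small action sets.

The remaining difficulty is that both players may choose $n$-dimensional vectors, with no closed form and no convexity. Even one such move is a nonconvex quadratic program. The exact algorithms of Barvinok [3] and of Grigoriev and Pasechnik [13] solve it in polynomial time, but the degree grows with the number of quadratic forms. Estimates with little or no dependence on $n$ are known for the trust-region problem [5] and for pure-state consistency [12]. All of these concern a single maximization. We know of no published polynomial bound for general quadratic problems in which maxima, minima and expectations alternate.

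This paper gives such a bound, and the dependence on $n$ is nearly linear for sparse matrices. The only structure used is that the vectors range over Euclidean balls and enter the payoff through finitely many quadratic forms. On a finite horizon, and given a gradient bound on the solution, this answers all three of the questions above. We do not improve the dependence on $\varepsilon$ for the class of [21], where ours is much worse.

We outline the argument. The matrices of the problem give $\mathbb R^n$ a notion of distance: a vector is near a set if it is reached from that set by short products of the matrices. Up to a small error, any move splits into a part near the earlier moves and a part $u$ far from them. The far part affects the rest of the game only through finitely many moments $\langle u,A_{j_1}\cdots A_{j_k}u\rangle$. Indeed, if $v$ is another far vector with almost the same moments, we construct a rotation which takes $u$ to $v$, fixes the earlier moves, and almost commutes with every matrix. Finally, the moments of all far vectors can be reproduced in the span of a bounded number of *seed* vectors, found by the power method. The players therefore lose little by staying near the seeds and the earlier moves.

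Several of these ideas have antecedents. The plan is a linear analogue of Gaifman's locality theorem [10] and of Seese's linear-time algorithm for first-order properties of bounded-degree graphs [25]. The rotation adapts Berg's gradual exchange technique [4]. That moments determine the first-order properties of a vector in a fixed $C^*$-representation was proved by Argoty [2], building on Voiculescu's theorem [27]. That result is qualitative and gives no algorithm. Our lemma on seeds is a finite version of the convexity of the joint essential numerical range [20].

Section 2 gives the problem class and the main results. The rotation is constructed in Section 3. Section 4 replaces the PDE by a finite game. The algorithm and the proofs of the main results are in Section 5. Section 6 discusses which features of the bounds are unavoidable, Section 7 gives examples, and Section 8 lists open problems.

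## 2. Problem class and main results.

We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $|\cdot|_\infty$ for the largest absolute entry of an array. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$, $n\ge2$. Fix real $n\times n$ matrices $A_1,\dots,A_N$ with $|A_j|\le1$. For a finite list of vectors, let

$$\Gamma(z_1,\dots,z_r)\doteq\big(\langle z_i,A_jz_l\rangle\big)_{i,l\le r,\ j\le N}.$$

A *product* means the multiplication of a vector by some $A_j$ or $A_j^T$. Other work is counted in exact real arithmetic, with a square root or a scalar Gaussian sample as one operation.

A *quadratic game* has $r$ stages, and the move $z_i\in\mathbb B$ at stage $i$ is seen by both players. At a *decision stage*, $z_i$ is chosen by the maximizer or by the minimizer. At a *chance stage*, it is drawn independently of the past from a Borel probability measure $\nu_i$ on $\mathbb B$, which we can sample. Given vectors, such as an initial state, are entered as chance stages with point masses. The payoff is $F(\Gamma(z_1,\dots,z_r))$, where $F$ is 1-Lipschitz for $|\cdot|_\infty$. The value functions are $W_r=F\circ\Gamma$ and, according to the type of stage $i$,

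$$W_{i-1}(z)=\max_{y\in\mathbb B}W_i(z,y),\qquad \min_{y\in\mathbb B}W_i(z,y),\qquad\text{or}\qquad\int W_i(z,y)\,d\nu_i(y), \tag{2.1}$$

where $z=(z_1,\dots,z_{i-1})$. The value of the game is $W_0$.

Given subspaces $E_i$ and measures $\hat\nu_i$, the *reduced game* is obtained by using $\mathbb B\cap E_i$ and $\hat\nu_i$ at stage $i$ of (2.1). Its value functions are denoted by $\widehat W_i$.

THEOREM 2.1. *There is an absolute constant $c$ for which the following holds. Let $\varepsilon\in(0,1)$ and*

$$D=\exp\big((2N+1)^{cr/\varepsilon}\big). \tag{2.2}$$

*Steps 1–3 of the algorithm in Section 5 do not use $F$. They require at most $D\log n$ products, $D$ samples from the $\nu_i$, and $Dn\log n$ other operations. They return subspaces $E_1\subseteq\dots\subseteq E_r$ of dimension at most $D$ and, for each chance stage, a measure $\hat\nu_i$ on at most $D$ points of $\mathbb B\cap E_i$. For each 1-Lipschitz $F$, with probability at least $1-\varepsilon$,*

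$$|W_i(z_1,\dots,z_i)-\widehat W_i(z_1,\dots,z_i)|\le\varepsilon\qquad\forall\,0\le i\le r,\ \ z_l\in\mathbb B\cap E_l. \tag{2.3}$$

*If every $\nu_i$ is a point mass, then with that probability (2.3) holds for all such $F$ at once. Step 4 computes $\widehat W_0$ to within $\varepsilon$ in at most $e^D$ operations and evaluations of $F$.*

REMARK 2.2. Less regular payoffs are handled by approximation. Suppose a continuous payoff $J$ on $\mathbb B^r$ satisfies

$$|J(z)-J(z')|\le\delta+\Lambda|\Gamma(z)-\Gamma(z')|_\infty. \tag{2.4}$$

Then $F(\gamma)\doteq\inf_z\{J(z)/\Lambda+|\gamma-\Gamma(z)|_\infty\}$ is 1-Lipschitz and $|J-\Lambda F\circ\Gamma|\le\delta$. The value functions for $J$ and for $\Lambda F\circ\Gamma$ then differ by at most $\delta$, whatever sets of moves and measures are used.

We now turn to PDEs. Take $A_1=I$, and fix a list $\mathbf c=(c_1,\dots,c_N)$ of vectors in $\mathbb B$, which allows for linear terms. Consider

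$$V_t=H(x,\nabla V)+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2V),\qquad V(0,\cdot)=g, \tag{2.5}$$

with obstacles $\psi_-\le\psi_+$. A *solution* is a continuous $V$ on $[0,T]\times\mathbb R^n$ with $V(0,\cdot)=g$ and $\psi_-\le V\le\psi_+$, which is a viscosity subsolution of (2.5) where $V>\psi_-$ and a viscosity supersolution where $V<\psi_+$. Either obstacle may be absent, that is, infinite. Conditions on an absent obstacle are to be ignored.

The following hypotheses, with a constant $L\ge1$, will be called Assumption Block $(A.L)$.

> **(i)** The data have the form
> $$H(x,p)=H^\circ(\Gamma(\mathbf c,x,p)),\qquad g(x)=g^\circ(\Gamma(\mathbf c,x)),\qquad\psi_\pm(x)=\psi^\circ_\pm(\Gamma(\mathbf c,x)).$$
> Each *outer function* $f\in\{H^\circ,g^\circ,\psi^\circ_\pm\}$ satisfies $|f(0)|\le L$ and
> $$|f(\gamma)-f(\gamma')|\le L\big(|\gamma-\gamma'|_\infty+|\gamma-\gamma'|_\infty^{1/2}\big).$$
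>
> **(ii)** There is a solution $V$, and each $f\in\{H,g,\psi_\pm\}\cup\{V(t,\cdot):0\le t\le T\}$ satisfies
> $$|f(\zeta)-f(\zeta')|\le L(1+|\zeta|+|\zeta'|)|\zeta-\zeta'|.$$
>
> **(iii)** The $n\times n$ matrix $\sigma$ is constant, $|\sigma|_F\le L$, and $0<T\le L$.

No convexity is assumed in $x$ or in $p$, and $\sigma$ may be singular or zero. The exponent $1/2$ in (i) admits terms such as $|B^Tp|$, which arise from bounded controls. The condition on $V$ in (ii) excludes the finite-time blow-up already seen in Riccati equations.

THEOREM 2.3. *Assume $(A.L)$, and let $|x|\le L$ and $\varepsilon\in(0,1)$. Let $D=\exp\exp(C\varepsilon^{-c})$, for a suitable absolute constant $c$ and a suitable $C$ depending only on $N$ and $L$. Then $V(T,x)$ can be computed to within $\varepsilon$, with probability at least $1-\varepsilon$, using at most $D\log n$ products, $D$ multiplications of a vector by $\sigma$, $e^D$ evaluations of the outer functions, and $Dn\log n+e^D$ other operations.*

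For fixed $N$, $L$ and $\varepsilon$, the cost is therefore $O(n^2\log n)$ for dense matrices. It is $O(n\log n)$ for matrices with $O(n)$ nonzero entries.

## 3. Krylov spaces and exchange operators.

We first note that the value functions barely change under an approximate symmetry of the data.

LEMMA 3.1. *For $z,z'\in\mathbb B^i$, one has $|W_i(z)-W_i(z')|\le2\max_l|z_l-z_l'|$, and likewise for $\widehat W_i$. Further, let $U$ be orthogonal, with $|UA_j-A_jU|\le\delta_1$ for all $j$ and $\int|Uy-y|\,d\nu_l(y)\le\delta_2$ for all chance stages $l$. Then*

$$|W_i(Uz_1,\dots,Uz_i)-W_i(z_1,\dots,z_i)|\le\delta_1+2(r-i)\delta_2.$$

*Proof.* The first assertion holds for $i=r$ because $|A_j|\le1$, and each operation in (2.1) preserves it.

The second holds for $i=r$ because $|U^TA_jU-A_j|\le\delta_1$. We proceed backward in $i$. At a decision stage, $U\mathbb B=\mathbb B$, so $W_{i-1}(Uz)$ is the maximum or minimum of $W_i(Uz,Uy)$ over $y\in\mathbb B$, and the error does not grow. At a chance stage, replacing $W_i(Uz,y)$ by $W_i(Uz,Uy)$ under the integral costs at most $2\delta_2$. ∎

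Take an alphabet of $2N$ formal letters, one for each $A_j$ and one for each $A_j^T$. The matrix of a letter $\alpha$ is written $A_\alpha$, and $\alpha^*$ is the paired letter, so that $A_{\alpha^*}=A_\alpha^T$. For a word $w$, let $A_w$ be the corresponding matrix product, with $A_\emptyset=I$. The Krylov spaces of a set $X\subseteq\mathbb R^n$ are

$$\mathcal K_k(X)\doteq\operatorname{span}\{A_wx:\ x\in X,\ |w|\le k\}.$$

Since the alphabet is closed under transposition,

$$\mathcal K_k(X)\perp\mathcal K_l(Y)\iff X\perp\mathcal K_{k+l}(Y). \tag{3.1}$$

Fix an integer $K\ge1$, and let

$$d\doteq(2N+1)^K,\qquad\eta\doteq\frac1{9^KK^4d},\qquad\mu(u)\doteq\big(\langle u,A_wu\rangle\big)_{|w|\le2K}. \tag{3.2}$$

There are at most $d$ words of length at most $K$. The *moment vector* $\mu(u)$ has at most $d^2$ entries.

LEMMA 3.2. *Let $u,v$ be unit vectors with $|\mu(u)-\mu(v)|_\infty\le\eta$. There is a matrix $\Theta$ with $|\Theta|\le1$, vanishing on $\mathcal K_K(u)^\perp$ and with range in $\mathcal K_K(v)$, such that*

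$$|\Theta u-v|\le K^{-2},\qquad|\Theta A_\alpha-A_\alpha\Theta|\le2/K\quad\forall\,\alpha.$$

*Proof.* We would like to send $A_wu$ to $A_wv$. The vectors $A_wu$ may be nearly dependent, so we first make them independent in a larger space.

Let $\mathcal F$ be the Hilbert space with orthonormal basis $\{e_w\}$ indexed by all words. Let $\ell_\alpha e_w=e_{\alpha w}$ be the usual creation operators, and set $S_\alpha=\frac12(\ell_\alpha+\ell_{\alpha^*}^T)$. Then $|S_\alpha|\le1$ and $S_\alpha^T=S_{\alpha^*}$. Also,

$$e_{\alpha w}=2S_\alpha e_w-\ell_{\alpha^*}^Te_w,$$

where the last term is zero or a basis vector with a word of length $|w|-1$.

For a noncommutative polynomial $q$ in the letters, let $\|q\|_1$ be the sum of the absolute values of its coefficients. By induction, $e_w=q_w(S)e_\emptyset$ with $\deg q_w\le|w|$ and $\|q_w\|_1\le3^{|w|}$. Thus $q\mapsto q(S)e_\emptyset$ maps the polynomials of degree at most $K$ onto $\operatorname{span}\{e_w:|w|\le K\}$. The dimensions agree, so the map is a bijection. Expanding $q$ in the $q_w$ and using the Cauchy-Schwarz inequality, we obtain

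$$\|q\|_1\le3^K\sqrt d\,|q(S)e_\emptyset|\qquad\text{if }\deg q\le K. \tag{3.3}$$

On $\mathbb R^n\oplus\mathcal F$, let $\hat A_\alpha=A_\alpha\oplus S_\alpha$ and $\hat u=u\oplus K^{-2}e_\emptyset$. If $\deg q\le K$, then $|q(A)v|^2$ is a linear combination of entries of $\mu(v)$, with coefficients of total absolute value at most $\|q\|_1^2$. By (3.2) and (3.3),

$$|q(A)v|^2\le|q(A)u|^2+\eta\|q\|_1^2\le|q(A)u|^2+K^{-4}|q(S)e_\emptyset|^2=|q(\hat A)\hat u|^2.$$

Let $\hat{\mathcal K}_l=\{q(\hat A)\hat u:\deg q\le l\}$. The last inequality shows that $\Phi(q(\hat A)\hat u)\doteq q(A)v$ is a well-defined contraction from $\hat{\mathcal K}_K$ to $\mathcal K_K(v)$. Clearly $A_\alpha\Phi=\Phi\hat A_\alpha$ on $\hat{\mathcal K}_{K-1}$.

Let $P_l$ be the orthogonal projection onto $\hat{\mathcal K}_l$, with $P_{-1}=0$. Set $Q_l=P_l-P_{l-1}$ and $\chi=K^{-1}\sum_{l=0}^{K-1}P_l$. Both $\hat A_\alpha$ and its transpose map $\hat{\mathcal K}_l$ into $\hat{\mathcal K}_{l+1}$, and so

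$$\hat A_\alpha\chi-\chi\hat A_\alpha=\frac1K\sum_{l=0}^{K-1}Q_{l+1}\hat A_\alpha Q_l-\frac1K\sum_{l=0}^{K-1}Q_l\hat A_\alpha Q_{l+1}.$$

The terms within each sum have orthogonal domains and orthogonal ranges. Each sum therefore has norm at most one, and the commutator has norm at most $2/K$.

Define $\Theta y=\Phi\chi(y\oplus0)$. Since $\chi$ has range in $\hat{\mathcal K}_{K-1}$,

$$(A_\alpha\Theta-\Theta A_\alpha)y=\Phi(\hat A_\alpha\chi-\chi\hat A_\alpha)(y\oplus0),$$

which gives the commutator bound. If $y\perp\mathcal K_K(u)$, then $y\oplus0\perp\hat{\mathcal K}_K$, so $\Theta y=0$. Lastly, $\Phi\chi\hat u=v$ and $|\hat u-(u\oplus0)|=K^{-2}$. ∎

THEOREM 3.3. *Let $u,v$ be as in Lemma 3.2, and suppose also that $\mathcal K_K(u)\perp\mathcal K_K(v)$. There is an orthogonal matrix $U$, equal to the identity on $(\mathcal K_K(u)+\mathcal K_K(v))^\perp$, such that*

$$|Uu-v|\le3/K,\qquad|UA_j-A_jU|\le7/K\quad\forall\,j.$$

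*Proof.* Let $\Omega=\Theta-\Theta^T$ and $U=\exp(\pi\Omega/2)$. The matrix $\Omega$ is skew and vanishes on the stated complement. Transposing the commutator bound for $\alpha^*$ gives the same bound for $\Theta^T$, so $|\Omega A_j-A_j\Omega|\le4/K$. Differentiating $e^{-s\Omega}A_je^{s\Omega}$ in $s$ then gives $|UA_j-A_jU|\le2\pi/K$.

By the orthogonality hypothesis, $\Theta v=0$ and $\Theta^Tu=0$. Hence $|\Omega u-v|\le K^{-2}$, and

$$|\Omega v+u|^2=|u-\Theta^Tv|^2\le2-2\langle\Theta u,v\rangle\le2K^{-2}.$$

The arc $y(s)=u\cos s+v\sin s$ thus satisfies $|\dot y-\Omega y|\le\sqrt3/K$. Integrating the derivative of $e^{-s\Omega}y(s)$ over $[0,\pi/2]$ gives $|Uu-v|\le\pi\sqrt3/(2K)\le3/K$. ∎

The matrix $U$ is used only in the analysis and is never computed.

## 4. Discrete-time approximation.

We now replace (2.5) by a quadratic game, with errors independent of $n$. Assume $(A.L)$. Here and in Appendix A, $C$ denotes constants depending only on $N$ and $L$, and $c$ denotes absolute constants.

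Let $\pi_\rho$ be the radial projection onto the ball of radius $\rho$. For $R\ge1$, define

$$\widetilde H(x,p)\doteq H(x,\pi_{L(1+2|x|)}p),\qquad H^R(x,p)\doteq\widetilde H(\pi_Rx,p),$$

and let $g^R\doteq g\circ\pi_R$ and $\psi^R_\pm\doteq\psi_\pm\circ\pi_R$. By $(A.L)$, there is $\Lambda=CR^2\ge\max\{1,|\sigma|_F\}$ which bounds the sup norms and the Lipschitz constants of $H^R$, $g^R$ and $\psi_\pm^R$.

Let $P=(1+T)\Lambda$, let $\tau=T/k\le1$ with $k$ an integer, and let $B_t$ be a standard Brownian motion in $\mathbb R^n$. Following the max-min representation of Evans and Souganidis [9], define

$$\bar S_\tau[\phi](y)\doteq\max_{|a|\le P}\min_{|b|\le\Lambda}\Big\{\tau\big[H^R(y,a)-\langle a,b\rangle\big]+\mathbf E\,\phi(y+\tau b+\sigma B_\tau)\Big\},$$

$$\overline V^0=g^R,\qquad\overline V^{i+1}=\min\big\{\psi_+^R,\max\{\psi_-^R,\bar S_\tau[\overline V^i]\}\big\}. \tag{4.1}$$

Each step adds at most $\tau\Lambda$ to the Lipschitz bound. Thus $\overline V^0,\dots,\overline V^k$ are bounded and $P$-Lipschitz. The next lemma is proved in Appendix A.

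LEMMA 4.1. *For $|x|\le L$, one has $|V(T,x)-\overline V^k(x)|\le C(R^{-2}+R^6\sqrt\tau)$.*

THEOREM 4.2. *Let $|x|\le L$ and $\varepsilon\in(0,1)$. There is a game of the form (2.1), with $r\le C\varepsilon^{-c}$ stages and payoff $J$, whose value is within $\varepsilon$ of $V(T,x)$. Each chance move can be sampled with at most one multiplication by $\sigma$ and $O(n)$ operations. The payoff is computable from $\Gamma(z_1,\dots,z_r)$ by $C\varepsilon^{-c}$ operations and evaluations of the outer functions. It satisfies (2.4) with $\delta=\varepsilon$ and a constant $\Lambda_*\in[1,C\varepsilon^{-c}]$ in place of $\Lambda$.*

*Proof.* In the definition of $\bar S_\tau$, replace $\sigma B_\tau$ by $\zeta=\pi_{\Lambda/\sqrt\tau}(\sigma B_\tau)$. We have

$$\mathbf E|\sigma B_\tau-\zeta|\le\frac{\sqrt\tau}\Lambda\,\mathbf E|\sigma B_\tau|^2\le\Lambda\tau^{3/2}.$$

This changes $\overline V^k$ by at most $TP\Lambda\sqrt\tau$. Take $R=C\varepsilon^{-1/2}$ and then $k=\lceil C\varepsilon^{-8}\rceil$, so that this error and that of Lemma 4.1 total at most $\varepsilon$.

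The game begins with point masses at $c_1,\dots,c_N$ and $x/L$. There follow $k$ rounds, and round $i$ has five stages:

1. The minimizer picks $\theta_i^+\in[0,1]$.
2. The maximizer picks $\theta_i^-\in[0,1]$.
3. The maximizer picks $a_i$ with $|a_i|\le P$.
4. The minimizer picks $b_i$ with $|b_i|\le\Lambda$.
5. An independent copy $\zeta_i$ of $\zeta$ is drawn.

Each $\theta_i^\pm$ is represented as the squared norm of a move in $\mathbb B$, and is set to zero if its obstacle is absent. The other choices are fixed multiples of moves in $\mathbb B$.

Let $y_0=x$ and $y_i=y_{i-1}+\tau b_i+\zeta_i$. The payoff is $J=J_0$, where $J_k=g^R(y_k)$ and

$$J_{i-1}=\theta_i^+\psi_+^R(y_{i-1})+(1-\theta_i^+)\Big\{\theta_i^-\psi_-^R(y_{i-1})+(1-\theta_i^-)\big(\tau[H^R(y_{i-1},a_i)-\langle a_i,b_i\rangle]+J_i\big)\Big\}.$$

This expression is affine and nondecreasing in $J_i$, so it commutes with the later maxima, minima and expectations. By backward induction, the value is $\overline V^k(x)$ for the truncated noise.

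It remains to check (2.4). The inner products $\langle\cdot,A_j\cdot\rangle$ among the $c_l,y_i,a_i,b_i$ are linear functions of $\Gamma$. Since $A_1=I$, the norms of these vectors are $\frac12$-Hölder in $\Gamma$. A projection $\pi_\rho$ multiplies $y$ by $\min\{1,\rho/|y|\}$, which is 1-Lipschitz in each of $\rho\ge1$ and $|y|$. The arguments of the outer functions are therefore $\frac12$-Hölder in $\Gamma$.

All coefficients here are at most $C\varepsilon^{-c}$, and there are $O(k)$ terms. Hence $J$ is an explicit $\frac14$-Hölder function of $\Gamma$, with a constant $\Lambda_1\le C\varepsilon^{-c}$. Finally, $\Lambda_1s^{1/4}\le\varepsilon+\Lambda_1^4\varepsilon^{-3}s$ for all $s\ge0$. ∎

## 5. The algorithm.

We return to a general quadratic game. Let $K=\lceil21r/\varepsilon\rceil$, take $d$, $\eta$ and $\mu$ from (3.2), and set

$$s_0=\lceil3d^2r^5K^4/\varepsilon\rceil,\qquad t=dr(s_0+1)+1.$$

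Let $\mathcal N$ be the set of arrays $\lambda=(\lambda_w)_{|w|\le2K}$ with $\sum|\lambda_w|\le1$ whose entries are integer multiples of $\eta/(4d^2)$. Rounding toward zero shows that $\mathcal N$ is $\eta/4$-dense in the $\ell_1$ unit ball. Also $\#\mathcal N\le(1+8d^2/\eta)^{d^2}$. Let $M_\lambda$ be the symmetric part of $\sum\lambda_wA_w$. Then $|M_\lambda|\le1$ and $\langle u,M_\lambda u\rangle=\lambda\cdot\mu(u)$.

The steps are as follows.

1. *Seeds.* Start with $\mathcal S=\emptyset$. For each $\lambda\in\mathcal N$, repeat the following $t$ times. Let $Z=\mathcal K_{2K}(\mathcal S)^\perp$. If $Z=\{0\}$, go to Step 2. Otherwise use the power method to find a unit vector $v\in Z$ with
$$\lambda\cdot\mu(v)\ge\max_{u\in Z,\,|u|=1}\lambda\cdot\mu(u)-\eta/2, \tag{5.1}$$
and add $v$ to $\mathcal S$.

2. *Preliminary samples.* Draw $s_0$ samples from each $\nu_i$, and let $G$ be the set of all of them. Put $E_0=\operatorname{span}(\mathcal S\cup G)$.

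3. *Subspaces.* Proceed through $i=1,\dots,r$. At a decision stage, put $E_i=\mathcal K_{2K^3}(E_{i-1})$. At a chance stage, draw
$$s_i=\big\lceil2K^2\big(r\log(3K)\dim E_{i-1}+\log(6r/\varepsilon)\big)\big\rceil$$
fresh samples from $\nu_i$. Let $\hat\nu_i$ be their empirical measure, and let $E_i$ be the span of these samples and $E_{i-1}$. At the end, express the subspaces, the samples and the forms $\langle\cdot,A_j\cdot\rangle$ in an orthonormal basis of $E_r$.

4. *Reduced game.* At each decision stage, replace $\mathbb B\cap E_i$ by an $\varepsilon/(2r)$-dense grid in it. Evaluate the resulting finite game tree.

The first lemma says that the seeds can imitate any vector far from them, even when some directions are forbidden.

LEMMA 5.1. *Suppose (5.1) holds for every seed. Let $u\perp\mathcal K_{2K}(\mathcal S)$ be a unit vector, and let $Y$ be a subspace with $\dim Y<t$. Then there is a unit vector $v\in\operatorname{span}\mathcal S$ with $v\perp Y$ and $|\mu(u)-\mu(v)|_\infty\le\eta$.*

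*Proof.* Since $u$ exists, Step 1 ran to completion, and $u$ was a competitor in every instance of (5.1).

By construction and (3.1), distinct seeds $v',v''$ satisfy $\langle v',A_wv''\rangle=0$ for $|w|\le2K$. In particular the seeds are orthonormal, and

$$\mu\Big(\sum_{v'\in\mathcal S}a_{v'}v'\Big)=\sum_{v'\in\mathcal S}a_{v'}^2\,\mu(v'). \tag{5.2}$$

For each $\lambda\in\mathcal N$, the span of its $t$ seeds contains a unit vector $v_\lambda\perp Y$. By (5.1) and (5.2), $\lambda\cdot\mu(v_\lambda)\ge\lambda\cdot\mu(u)-\eta/2$.

Moments of unit vectors lie in $[-1,1]$. The density of $\mathcal N$ therefore gives, for every $\lambda'$ in the $\ell_1$ unit ball,

$$\lambda'\cdot\mu(u)\le\max_{\lambda\in\mathcal N}\lambda'\cdot\mu(v_\lambda)+\eta.$$

By the separation theorem, $\mu(u)$ is within $\eta$, in $|\cdot|_\infty$, of a convex combination $\sum p_\lambda\mu(v_\lambda)$. Take $v=\sum\sqrt{p_\lambda}\,v_\lambda$ and apply (5.2) again. ∎

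For a chance stage $l$, let $\Sigma_l=\int yy^T\,d\nu_l(y)$, and let $\widehat\Sigma_l$ be the average of $yy^T$ over its samples from Step 2. We will need

$$|\Sigma_l-\widehat\Sigma_l|\le\frac1{dr^2K^2}\qquad\text{for all chance stages }l. \tag{5.3}$$

The next lemma is the main step. It concerns the value functions of the original game, in which all later moves are unrestricted.

LEMMA 5.2. *Suppose (5.1) holds for every seed, and (5.3) holds. Let $i$ be a decision stage, and let $z=(z_1,\dots,z_{i-1})$ have all its entries in $\mathbb B\cap E_{i-1}$. For each $y\in\mathbb B$, there is $y'\in\mathbb B\cap E_i$, not depending on $F$, such that*

$$|W_i(z,y)-W_i(z,y')|\le21/K.$$

*Proof.* For $0\le l\le K^2$, let $\Pi_l$ be the orthogonal projection onto $X_l\doteq\mathcal K_{2Kl}(E_{i-1})$. The $K^2$ vectors $(\Pi_{l+1}-\Pi_l)y$ are orthogonal, so one of them has norm at most $1/K$. Fix that $l$, and put

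$$y^0=\Pi_ly\in E_i,\qquad\rho=|y-\Pi_{l+1}y|.$$

If $\rho=0$, take $y'=y^0$ and use Lemma 3.1. Otherwise write $y-\Pi_{l+1}y=\rho u$. Then

$$|y-(y^0+\rho u)|\le1/K,\qquad|y^0|^2+\rho^2\le1,\qquad u\perp\mathcal K_{2K}(X_l). \tag{5.4}$$

Let $X=G\cup\{z_1,\dots,z_{i-1},y^0\}$. Both $X$ and $\mathcal S$ lie in $X_l$, and

$$\dim\mathcal K_K(X)\le dr(s_0+1)<t.$$

Lemma 5.1 gives a unit vector $v\in\operatorname{span}\mathcal S$ with $v\perp\mathcal K_K(X)$ and $|\mu(u)-\mu(v)|_\infty\le\eta$. Set $y'=y^0+\rho v$. Since $v\perp y^0$, we have $y'\in\mathbb B\cap E_i$.

By (3.1) and (5.4), the spaces $\mathcal K_K(u)$ and $\mathcal K_K(v)$ are orthogonal to each other and to $X$. Let $U$ be given by Theorem 3.3. It fixes $z_1,\dots,z_{i-1}$ and $y^0$.

We check that $U$ barely moves the chance moves. Let $\Pi$ project onto $\mathcal K_K(u)+\mathcal K_K(v)$. This space has dimension at most $2d$ and is orthogonal to $G$. For each chance stage $m$, (5.3) gives

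$$\int|\Pi\xi|^2\,d\nu_m(\xi)=\operatorname{tr}\big(\Pi(\Sigma_m-\widehat\Sigma_m)\big)\le\frac2{r^2K^2}.$$

As $|U\xi-\xi|\le2|\Pi\xi|$, Lemma 3.1 applies with $\delta_1=7/K$ and $\delta_2=3/(rK)$. It yields

$$|W_i(z,y^0+\rho u)-W_i(z,y^0+\rho Uu)|\le13/K.$$

By the Lipschitz bound, replacing $y^0+\rho u$ by $y$ costs at most $2/K$. Replacing $Uu$ by $v$ costs at most $6/K$. ∎

*Proof of Theorem 2.1.* We bound three failure probabilities by $\varepsilon/3$ each, then bound the error, and then count operations.

First consider (5.1). We use the usual analysis of the power method with a random start (cf. [19]). Let $\delta=\varepsilon/(3t\,\#\mathcal N)$. Iterate the compression of $M_\lambda+2I$ to $Z$, whose eigenvalues lie in $[1,3]$, from a uniformly random unit vector of $Z$. With probability at least $1-\delta$, the starting vector has squared component at least $\delta^2/n$ along a top eigenvector.

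After $q$ iterations and normalization, the squared mass on eigenvalues more than $\eta/4$ below the top is then at most $n\delta^{-2}(1-\eta/12)^{2q}$. This is at most $\eta/8$ for some $q=O(\eta^{-1}\log(n/(\delta\eta)))$. The Rayleigh quotient is then within $\eta/4+2\eta/8$ of the top, which is (5.1). Thus all seeds satisfy (5.1) except with probability $\varepsilon/3$.

Next, $\mathbf E|\Sigma_l-\widehat\Sigma_l|_F^2\le1/s_0$. By Markov's inequality, (5.3) fails with probability at most $rd^2r^4K^4/s_0\le\varepsilon/3$.

Now let $i$ be a chance stage, and condition on all earlier random choices, which determine $E_{i-1}$. The set $(\mathbb B\cap E_{i-1})^{i-1}$ has a $1/K$-net, for the metric $\max_l|z_l-z_l'|$, with at most $(3K)^{r\dim E_{i-1}}$ points. The oscillation of $W_i$ is at most 2. At a net point $z$, Hoeffding's inequality shows that the means of $W_i(z,\cdot)$ under $\nu_i$ and $\hat\nu_i$ differ by more than $1/K$ with probability at most $2e^{-s_i/(2K^2)}$. By the choice of $s_i$ and Lemma 3.1,

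$$\Big|\int W_i(z,y)\,d(\nu_i-\hat\nu_i)(y)\Big|\le5/K\qquad\forall\,z\in(\mathbb B\cap E_{i-1})^{i-1}, \tag{5.5}$$

except with probability $\varepsilon/(3r)$. This is the only event which depends on $F$, and it is certain when $\nu_i$ is a point mass.

Suppose (5.1), (5.3) and (5.5) all hold. Let $e_i$ be the supremum of the left side of (2.3) at stage $i$, so that $e_r=0$. Apply Lemma 5.2 at decision stages and (5.5) at chance stages. In both cases, using the reduced operation on $W_i$ in (2.1) changes $W_{i-1}$ by at most $21/K\le\varepsilon/r$. Then replacing $W_i$ by $\widehat W_i$ changes the result by at most $e_i$. Hence $e_{i-1}\le e_i+\varepsilon/r$, and (2.3) follows. By Lemma 3.1, the grids of Step 4 add at most $\varepsilon/r$ per stage.

It remains to count. Since $d\ge3^K$, each of $r$, $K$, $1/\varepsilon$, $1/\eta$, $s_0$ and $t$ is at most $d^{O(1)}$. Consequently $\#\mathcal N$ and $\dim E_0$ are at most $\exp(d^{O(1)})$. A decision stage multiplies the dimension by at most $d^{2K^2}$, and a chance stage by at most $d^{O(1)}$. So $\dim E_r$ and all the $s_i$ are at most $\exp(d^{O(1)})$.

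Each power iteration takes $d^{O(1)}$ products and one projection onto $Z$, whose codimension is at most $\exp(d^{O(1)})$. The rest of Steps 1–3 takes $\exp(d^{O(1)})$ products and vector operations. The tree in Step 4 has size $\exp\exp(d^{O(1)})$ and does not involve $n$. Since $d=(2N+1)^K$, all the stated bounds hold when $c$ in (2.2) is large enough. ∎

*Proof of Theorem 2.3.* Take the game of Theorem 4.2, and let $F$ be given by Remark 2.2. Run the algorithm with tolerance $\varepsilon/\Lambda_*$, but use the payoff $J$ itself in Step 4.

There are five errors, each at most $\varepsilon$. They come from Theorem 4.2, from replacing $J$ by $\Lambda_*F\circ\Gamma$, from (2.3), from the grids, and from returning to $J$. Since $r\Lambda_*/\varepsilon\le C\varepsilon^{-c}$, the bound (2.2) is at most $\exp\exp(C\varepsilon^{-c})$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

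## 6. Practical issues and limitations.

The constants above rule out a literal implementation. We indicate what can be reused, and which parts of the cost are inherent.

**6.1. Reuse and feedback.** Step 1 depends only on the matrices, $r$ and $\varepsilon$, and it is the only step with a factor $\log n$. Once it is done, each new initial state costs a number of products independent of $n$.

By (2.3), an optimal move of the reduced game is $2\varepsilon$-optimal in the original one. To play against an unrestricted opponent, one enters the actual history as point masses and repeats Steps 2–4 before each move.

If all the $\nu_i$ are point masses, the power method may be replaced by a dense eigensolver. With its usual cubic operation count, one has a deterministic method of cost $O(n^3)$, as in [21].

**6.2. Dependence on the dimension.** Take $r=1$ and the payoff $\langle z,Az\rangle$ with $A$ symmetric. Then $E_1$ contains an almost maximizing vector, which is found with $\dim E_1$ more products. Simchowitz, El Alaoui and Recht [26] show that, at a small fixed accuracy, every adaptive randomized algorithm needs $\Omega(\log n)$ products to find such a vector. The order $\log n$ in Theorem 2.1 is thus optimal.

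The restriction to quadratic forms is also needed. Under the exponential time hypothesis, the maximum over unit balls of a single trilinear form of norm at most one cannot be found to a small fixed accuracy in polynomial time [14].

**6.3. Size of the subspaces.** For subspaces which serve all payoffs, (2.2) cannot be replaced by a single exponential of a polynomial in $N$, $r$ and $1/\varepsilon$.

PROPOSITION 6.1. *Let $r\ge2$ and $\varepsilon=1/(4128r^2)$. Let the maximizer move first and the minimizer make all later moves. There are $n$ and five $n\times n$ matrices of norm at most one with the following property. If (2.3) holds for all 1-Lipschitz $F$ at once, then $\dim E_1\ge\frac34\exp(2^{r-4})$.*

*Proof.* Let $m=r-1$. By greedy selection and Hoeffding's inequality, there is a set $\mathcal C$ of at least $\exp(2^m/8)$ functions $f:\{0,1\}^m\to\{\pm1\}$, any two of which differ on at least a quarter of their arguments.

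Take an orthonormal basis $e_{f,s}$, where $f\in\mathcal C$ and $s$ is a binary string of length at most $m$. Let $R_0$ and $R_1$ append the digit 0 or 1 to $s$, and annihilate $e_{f,s}$ if $|s|=m$. Let $\Delta e_{f,s}=f(s)e_{f,s}$ if $|s|=m$, and $\Delta e_{f,s}=0$ otherwise. The five matrices are $I$, $R_0$, $R_1$, $\Delta$ and $R_0^TR_0=R_1^TR_1$.

For $f\in\mathcal C$, use the payoff

$$J_f=\min_{s\in\{0,1\}^m}\Big\{f(s)\langle z_r,\Delta z_r\rangle+2\sum_{i=1}^m|z_{i+1}-R_{s_i}z_i|\Big\}.$$

The first term is 2-Lipschitz in $z_r$, and $R_0,R_1$ are contractions. For each $s$, the minimizer therefore does best with $z_{i+1}=R_{s_i}z_i$. Writing $p_h=\langle z_1,e_{h,\emptyset}\rangle^2$, the value after the first move is

$$\min_s\sum_{h\in\mathcal C}f(s)h(s)p_h.$$

This equals 1 at $z_1=e_{f,\emptyset}$. Averaging over $s$ shows that it is always at most $(1+p_f)/2$.

Changing $\Gamma$ by $\gamma$ in $|\cdot|_\infty$ changes $J_f$ by at most $\gamma+4r\sqrt\gamma\le\frac1{32}+129r^2\gamma$. Apply Remark 2.2, and then (2.3) with $i=0,1$. We find a first move in $\mathbb B\cap E_1$ which is optimal for $J_f$ to within $\frac2{32}+2\cdot129r^2\varepsilon=\frac18$. This move has $p_f\ge\frac34$.

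The projection of each $e_{f,\emptyset}$ onto $E_1$ thus has squared norm at least $\frac34$. Summing over $f$ gives $\dim E_1\ge\frac34\#\mathcal C$. ∎

## 7. Examples.

In each example the matrices have norms bounded independently of $n$. Their scale factors are absorbed in the outer functions.

**Example 1: Switching among linear/quadratic games.** Let $H$ be any fixed combination, by maxima and minima, of

$$H^m(x,p)=\tfrac12x^TD^mx+(A^mx)^Tp+\tfrac12p^T\Sigma^mp,\qquad m\le M,$$

where $D^m$ and $\Sigma^m$ may be indefinite. Let $g$ and the obstacles be similar combinations of quadratics. The conditions on these data in $(A.L)$ hold, with piecewise linear outer functions. Theorem 2.3 applies on any time interval on which a solution has the gradient bound in (ii).

For the class of [21], with $g=0$ and no noise or obstacles, that bound is automatic. In the notation of that paper, let $\kappa=c_A\gamma^2/c_\sigma^2$ and $\delta=(\kappa c_A-c_D)/2>0$. Then $H^m(x,\kappa x)\le-\delta|x|^2$ for all $m$. The payoff along any trajectory $\xi$ from $x$ is therefore at most $\frac\kappa2|x|^2-\delta\int|\xi|^2dt$. It follows that $V(t,\cdot)$ is a supremum of quadratic forms lying between $0$ and $\frac\kappa2|x|^2$, which gives (ii).

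Moreover, a trajectory of length at least $T$ with nonnegative payoff has $|\xi_t|^2\le\kappa|x|^2/(2\delta T)$ at some $t\le T$. So $V(T,x)$ is within $\kappa^2|x|^2/(4\delta T)$ of the steady-state solution (cf. [23]). That solution, too, is obtained at a point with $O(\log n)$ products.

**Example 2: Pursuit with bounded controls.** Consider $\dot\xi=A^m\xi+B_1a+B_2b$. The maximizer chooses the mode $m$ and $a\in\mathbb B$, and the minimizer chooses $b\in\mathbb B$. Then

$$H(x,p)=\max_m(A^mx)^Tp+|B_1^Tp|-|B_2^Tp|.$$

Let $g$ and the obstacles be maxima and minima of finitely many functions $|G_jx-c_j|-\rho_j$. These describe unions and intersections of ellipsoids and their complements, to be reached or avoided.

Two trajectories driven by the same inputs separate at an exponential rate of at most $\max_m|A^m|$. The value function is therefore Lipschitz with a constant independent of $n$, and the gradient bound is again automatic. Here the Hamiltonian is in general neither convex nor concave in $p$, and no Riccati equation is available.

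**Example 3: Discrete time with controlled noise.** Let $x_0\in\mathbb B$. At step $i$ the players choose $a_i,b_i\in\mathbb B$, and $\zeta_i\in\mathbb B$ is drawn from any given distribution. With $\omega_i=(x_i,a_i,b_i,\zeta_i)$, let

$$x_{i+1}=\sum_{j\le N}\sum_{l\le4}\phi_{jl}(\Gamma(\omega_i))\,A_j(\omega_i)_l,$$

and take the payoff $\sum_{i<k}\phi_0(\Gamma(\omega_i))$. The horizon $k$ and the continuous functions $\phi_{jl},\phi_0$ are fixed.

By induction, $x_i$ is a linear combination of words of length at most $i$ applied to $x_0$ and the moves. The coefficients, and hence the payoff, are continuous functions of the array $\Gamma$ formed with all words of length at most $2k+1$. These functions do not depend on $n$ or on the matrices, and they are uniformly continuous on the cube in which the array lies. So (2.4) holds for every $\delta>0$ with $\Lambda$ independent of $n$. Theorem 2.1 gives the value, to any fixed accuracy, with $O(\log n)$ products.

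## 8. Future directions.

*Controlled diffusion.* Example 3 allows both players to influence the noise, whereas Theorem 2.3 has constant $\sigma$. What is missing in continuous time is an analogue of Lemma 4.1, uniform in $n$, for fully nonlinear second-order equations.

*Smaller constants.* Proposition 6.1 concerns subspaces which serve every payoff. For one given PDE, seeds and Krylov vectors could be generated only as needed, and far fewer may suffice.

*Partial information.* Our players observe all earlier moves. It would be of interest to know whether a similar reduction holds for robust output-feedback control.

## Appendix A (proof of Lemma 4.1).

The proof doubles the variables as in [7], and chooses the discrete controls by the extremal shift rule of [18]. We give it in full because the constants must not depend on $n$.

*Localization.* By $(A.L)$(ii), any test function touching $V$ at $(t,x)$ has gradient of norm at most $L(1+2|x|)$. So $V$ is also a solution with $\widetilde H$ in place of $H$. One has

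$$|\widetilde H(x,p)|\le C(1+|x|^2),\qquad|\widetilde H(x,p)-\widetilde H(x,p')|\le C(1+|x|)|p-p'|.$$

The differences $H^R-\widetilde H$, $g^R-g$ and $\psi_\pm^R-\psi_\pm$ vanish for $|x|\le R$, and are at most $C(1+|x|^2)$ in absolute value. For $C_1=C_1(N,L)$ large enough, they are therefore bounded by

$$\beta(t,x)\doteq C_1R^{-2}e^{C_1t}(1+|x|^2)^2.$$

We have $(1+|x|)|\nabla\beta|\le8\beta$ and $|\nabla^2\beta|\le12\beta$. Increasing $C_1$, we obtain

$$\beta_t\ge C(1+|x|)|\nabla\beta|+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2\beta)+\beta.$$

It follows that $u\doteq V-\beta$ is a viscosity subsolution of (2.5) with Hamiltonian $H^R$ wherever $u>\psi_-^R$. Also $u\le\psi_+^R$, $u(0,\cdot)\le g^R$, and $u\to-\infty$ as $|x|\to\infty$, uniformly in $t$.

*The induction.* Let $\kappa=\tau^{-1/2}$ and $m_i=3\Lambda^2\sqrt\tau+9iP^3\tau^{3/2}$. We claim that for $0\le i\le k$,

$$u(i\tau,x)\le m_i+\overline V^i(y)+\tfrac\kappa2|x-y|^2\qquad\forall\,x,y. \tag{A.1}$$

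The case $i=0$ follows from

$$\Lambda|x-y|\le\tfrac\kappa2|x-y|^2+\tfrac12\Lambda^2\sqrt\tau. \tag{A.2}$$

Assume (A.1) for some $i<k$, and fix $x_0$. It suffices to prove the next case at a point $y_0$ minimizing $\overline V^{i+1}(y)+\frac\kappa2|x_0-y|^2$. Put $\xi_0=x_0-y_0$ and $p=\kappa\xi_0$. Since $\overline V^{i+1}$ is $P$-Lipschitz, $|p|\le P$.

If $\overline V^{i+1}(y_0)=\psi_+^R(y_0)$, the claim follows from $u\le\psi_+^R$ and (A.2). Otherwise $\overline V^{i+1}(y_0)\ge\bar S_\tau[\overline V^i](y_0)$. Let $w(s,y)=\mathbf E\,\overline V^i(y+\sigma B_s)$. Choosing $a=p$, we find $b$ with $|b|\le\Lambda$ and

$$\bar S_\tau[\overline V^i](y_0)\ge\tau\big[H^R(y_0,p)-\langle p,b\rangle\big]+w(\tau,y_0+\tau b). \tag{A.3}$$

*A barrier over one step.* Define

$$\varrho(s,\xi)=\sqrt{|\xi-\xi_0|^2+\tau^2}+\Lambda s,$$

$$\varphi(s,\xi)=\tfrac\kappa2|\xi_0|^2+\langle p,\xi-\xi_0\rangle+\tfrac\kappa2\varrho(s,\xi)^2+sH^R(x_0,p),$$

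$$h(s,x)=s\Lambda\sqrt{|x-x_0|^2+\tau}+2s\Lambda^3\sqrt\tau.$$

Note that $h\ge0$ and $\varphi(s,\xi)\ge\frac\kappa2|\xi|^2-s\Lambda$. We show that

$$u(i\tau+s,x)\le m_i+w(s,y)+\varphi(s,x-y)+h(s,x)\qquad\forall\,s\in[0,\tau],\ x,y. \tag{A.4}$$

This holds at $s=0$ by (A.1). Suppose it fails elsewhere. For small $\vartheta>0$, the left side minus the right side minus $\vartheta/(\tau-s)$ then has a positive maximum at some $(\bar s,\bar x,\bar y)$ with $0<\bar s<\tau$. The maximum is attained because $w$ is bounded, $u\to-\infty$ at infinity, and $\varphi$ is coercive.

Since $\overline V^i\ge\psi_-^R$, we have $w(\bar s,\bar y)\ge\psi_-^R(\bar y)-\Lambda^2\sqrt\tau$. Together with (A.2) and $m_i\ge3\Lambda^2\sqrt\tau$, this gives $u(i\tau+\bar s,\bar x)>\psi_-^R(\bar x)$. The subsolution inequality is therefore available at this point.

Let $\Pi$ be the orthogonal projection onto the range of $\sigma$. Substitute $y=\bar y+\Pi(x-\bar x)$ in the penalized right side of (A.4). The result is a test function for $u$. It is smooth, since $w$ is smooth along the range of $\sigma$ for $s>0$.

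The term in $w$ satisfies $w_s=\frac12\operatorname{tr}(\sigma\sigma^T\nabla^2w)$, and so it cancels. The term in $\varphi$ now depends on $x$ only through $(I-\Pi)x$, so it contributes nothing to the trace. Maximality in $y$ gives $\Pi\nabla w=\Pi\nabla\varphi$, so the gradient of the test function is $\nabla\varphi+\nabla h$. The subsolution inequality thus yields

$$\varphi_s+h_s<H^R(\bar x,\nabla\varphi+\nabla h)+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla^2h). \tag{A.5}$$

However, $|\nabla\varphi-p|\le\kappa\varrho$, $|\nabla h|\le\Lambda\tau$ and $|\nabla^2h|\le\Lambda\sqrt\tau$. The right side of (A.5) is at most

$$H^R(x_0,p)+\Lambda|\bar x-x_0|+\Lambda\kappa\varrho+\Lambda^2\tau+\tfrac12\Lambda^3\sqrt\tau,$$

while the left side equals

$$H^R(x_0,p)+\Lambda\kappa\varrho+\Lambda\sqrt{|\bar x-x_0|^2+\tau}+2\Lambda^3\sqrt\tau.$$

This contradiction proves (A.4).

Now take $s=\tau$, $x=x_0$ and $y=y_0+\tau b$ in (A.4). Then $\varrho\le3\Lambda\tau$, $h\le3\Lambda^3\tau^{3/2}$, and $H^R(x_0,p)\le H^R(y_0,p)+\Lambda P\sqrt\tau$. Using (A.3), we obtain

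$$u((i+1)\tau,x_0)\le m_i+\overline V^{i+1}(y_0)+\tfrac\kappa2|\xi_0|^2+\big(\tfrac92\Lambda^2+3\Lambda^3+\Lambda P\big)\tau^{3/2}.$$

The last term is at most $9P^3\tau^{3/2}$, and so (A.1) holds for $i+1$. With $i=k$ and $y=x$, this gives $V(T,x)-\overline V^k(x)\le\beta(T,x)+m_k$.

*The reverse inequality.* Apply the same argument to $-V-\beta$ and $-\overline V^i$, with Hamiltonian $-H^R(x,-p)$, lower obstacle $-\psi_+^R$ and upper obstacle $-\psi_-^R$. Only (A.3) needs a new justification: for each $p$, we need it with the inequality reversed, for some $|b|\le\Lambda$.

Let $a$ attain the maximum in $\bar S_\tau[\overline V^i](y_0)$. Take $b=\Lambda(a-p)/|a-p|$, or $b=0$ if $a=p$. Then

$$H^R(y_0,a)-\langle a,b\rangle\le H^R(y_0,p)+\Lambda|a-p|-\langle a,b\rangle=H^R(y_0,p)-\langle p,b\rangle,$$

as required. Hence $|V(T,x)-\overline V^k(x)|\le\beta(T,x)+m_k$. For $|x|\le L$, this is at most $C(R^{-2}+R^6\sqrt\tau)$. ∎
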